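\documentclass[conference, 10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Rcut}{\mathcal{R}^\text{cut}}
\newcommand{\Rdf}{\mathcal{R}^\text{df}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Capacity Results On and Below the Cut-Set Bound\\ for Phase-Fading Three-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the phase-fading AWGN three-way channel, in which every node must decode the messages of both other nodes. All six links are assumed to be non-zero, and the encoders may use feedback arbitrarily. It is shown that a node receiving at its multiple-access capacity cannot send faster than the capacity of its better outgoing link, and that no node can attain its broadcast cut. Consequently, a {\em maximal} point of the cut-set region lies in the capacity region if and only if decode-forward attains it. This gives a necessary and sufficient condition on the SNRs for the cut-set region to be the capacity region. For almost every other channel, a family of weighted sum capacities is found exactly, and these lie strictly below the cut-set bound. On an explicit set of channels with non-empty interior, the family includes the sum capacity.
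\end{abstract}

\section{Introduction}
In the additive white Gaussian noise (AWGN) two-way channel, the cut-set region is the capacity region~\cite{han84}. Ong~\cite{ong12} studied the three-node version under phase fading. He showed that the cut-set bound is again tight if the three rates are equal and the signal-to-noise ratios (SNRs) are either reciprocal or sender symmetrical. We ask how far this tightness extends. Which of the best rate triplets allowed by the cut-set bound can be achieved, and on which channels?

On the achievability side, Xie~\cite{xie07,xie09} gave a decode-forward region for this message pattern. It differs from the cut-set region in one respect: the rate of a node is limited by the better of its two outgoing links, rather than by both together. A converse must therefore bound what two nodes can gain by pooling their observations. They may interact in every channel use, their signals are superimposed on that of the sender, and the sender hears them both.

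Known improvements of the cut-set bound do not cover this situation. Those of Wu et al.~\cite{wbo19} and El Gamal et al.~\cite{egn22} concern relay channels in which the source does not listen and the destination does not transmit. In that setting, tightness of the multiple-access cut forces partial decode-forward to be optimal~\cite[Remarks 6 and 10]{egn22}, which extends a result of Zhang~\cite{zhang88}. This is the closest precedent for our characterization. The bound of Farsani and Yu~\cite{farsaniyu} allows two receivers to interact, but over separate noiseless links that the sender cannot hear. Dependence-balance bounds~\cite{hw89,goharikramer} allow general feedback. They restrict the dependence among the inputs, whereas the phase-fading cut-set region is generated by independent inputs. Approximate capacity results for three-way channels with unicast messages are given in~\cite{chaaban}.

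In this paper, we derive an outer bound that holds for all feedback schemes. If a node receives at nearly its multiple-access capacity, the signals of the other two nodes can carry little information about their noises. We then couple the outputs of these two nodes anew, so that they resemble the outputs of a physically degraded channel while each keeps its own law. The loss is linear in the unused multiple-access capacity, and this linearity gives exact results below the cut-set bound.

The proof borrows several ideas. Changing the noise correlation while keeping the marginals is due to Sato~\cite{sato78}, although with feedback it cannot be done at the level of the channel. Information-constrained couplings were brought to relay converses by Bai et al.~\cite{bwo}. We compare with an auxiliary output law as in the meta-converse~\cite{ppv10}.

\subsection{Main Results}
For phase-fading three-way channels with six non-zero links, we obtain
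\begin{enumerate}
\item an outer bound that ties the rate of a node to the unused capacity at the receivers (Theorem~\ref{thm:outer});
\item all maximal points of the cut-set region that lie in the capacity region, and all channels on which the two regions coincide (Theorems~\ref{thm:maximal} and~\ref{thm:region});
\item exact weighted sum capacities below the cut-set bound, for a range of weights, on almost every remaining channel, and the sum capacity under two explicit SNR conditions (Theorems~\ref{thm:weighted} and~\ref{thm:sum});
\item exact conditions for the cut-set bound to give the sum capacity of a reciprocal channel, and to give the equal-rate capacity when two receivers share the smallest multiple-access capacity (Theorems~\ref{thm:reciprocal} and~\ref{thm:equal}).
\end{enumerate}

\section{Channel Model}
We use the model of~\cite{ong12}, normalized to unit powers and unit noise variances. Throughout, $\{i,j,k\}=\{1,2,3\}$ and logarithms are natural. At time $t\in\{1,\dotsc,n\}$, node $k$ receives
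\begin{equation}
Y_k[t]=G_{ik}[t]X_i[t]+G_{jk}[t]X_j[t]+Z_k[t],
\end{equation}
where $G_{ik}[t]=\sqrt{\gamma_{ik}}\,e^{\imath\theta_{ik}[t]}$. We assume the following:
\begin{enumerate}
\item The SNRs $\gamma_{ik}\in(0,\infty)$ are fixed and known.
\item Each phase $\theta_{ik}[t]$ is uniform on $[0,2\pi)$ and is observed by node $k$ only. Each $Z_k[t]$ is circularly symmetric complex Gaussian with unit variance, written $\CN(0,1)$.
\item The message $W_k$ of node $k$ is uniform on a set of size $\lceil e^{nR_k}\rceil$. All messages, phases, and noises are independent.
\item $X_k[t]$ is a function of $W_k$ and of the outputs and phases that node $k$ observed before time $t$. It satisfies $\sum_t E|X_k[t]|^2\le n$.
\end{enumerate}
After time $n$, each node estimates the other two messages from its own message and observations. Let $P_\text{e}$ be the probability that some estimate is wrong. The capacity region $\mathcal{C}$ is the closure of the set of $(R_1,R_2,R_3)$ for which there are codes with $P_\text{e}\to0$ as $n\to\infty$.

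Boldface denotes a sequence of length $n$, and a superscript $t$ denotes its first $t$ terms. For each node $k$, define
\begin{align}
C_k&=\log(1+\gamma_{ik}+\gamma_{jk}),\\
B_k&=\log(1+\gamma_{ki}+\gamma_{kj}),\\
D_k&=\log(1+\max\{\gamma_{ki},\gamma_{kj}\}).
\end{align}
Note that $D_k<B_k$. The {\em slack} of a rate triplet at receiver $k$ is
\begin{equation}
\Delta_k=C_k-R_i-R_j .
\end{equation}

\section{Outer Bounds to the Capacity Region}
We start from the cut-set bound.
\begin{lemma}[{\cite[Lemma~2]{ong12}}]\label{lem:cut}
$\mathcal{C}\subseteq\Rcut$, where $\Rcut$ is the set of non-negative triplets with $R_k\le B_k$ and $\Delta_k\ge0$ for all $k$.
\end{lemma}

To state the new bound, let
\begin{align}
\rho_k&=\sqrt{\frac{\min\{\gamma_{ki},\gamma_{kj}\}}{\max\{\gamma_{ki},\gamma_{kj}\}}},\quad
\eta_k=\max\Big\{\frac{\gamma_{ij}}{\gamma_{ik}},\frac{\gamma_{ji}}{\gamma_{jk}}\Big\},\\
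\delta_k&=\min\{\Delta_k,\ \nu_{ki}\Delta_i+\nu_{kj}\Delta_j\},\quad \nu_{ki}=\frac12+\frac{\gamma_{jk}}{\gamma_{ji}},\\
\Pi_k&=(1+2\gamma_{ij})(1+2\gamma_{ji})(1+2\gamma_{ik})(1+2\gamma_{jk}).
\end{align}

\begin{theorem}\label{thm:outer}
Every triplet in $\mathcal{C}$ satisfies the following for every $k$.

(a) If $\gamma_{ki}\ne\gamma_{kj}$, then $R_k\le D_k+\mu_k\delta_k$, where
\begin{equation}
\mu_k=\frac{2\rho_k+3\sqrt{\eta_k}+3\eta_k}{1-\rho_k}.
\end{equation}

(b) If $\Delta_k=0$, or if $\Delta_i=\Delta_j=0$, then $R_k\le D_k$.

(c) In all cases,
\begin{equation}
R_k\le B_k-\frac{\gamma_{ki}\gamma_{kj}}{5(1+\gamma_{ki}+\gamma_{kj})^2\,\Pi_k}<B_k .
\end{equation}
\end{theorem}

The rest of this section proves Theorem~\ref{thm:outer}.

\subsection{A Coupling Lemma}
When one marginal is standard Gaussian, parts (i) and (ii) below are due to Bai et al.~\cite{bwo}. We need two arbitrary marginals, and handle them by reading the two vectors in opposite orders. This device appears for binary words in~\cite[Lemma~4.1]{andor}, where it is credited to Demin.

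\begin{lemma}\label{lem:coupling}
Let $A$ and $B$ be random vectors in $\mathbb{R}^d$ with finite second moments and finite differential entropies, and let $0<r<1$. Their laws have a coupling under which

(i) $I(A;B)\le-\frac d2\log(1-r^2)$;

(ii) $\sum_{t=1}^d\Cov(A_t,B_t)\ge\frac{rd}{2\pi e}\exp\frac{h(A)+h(B)}{d}$;

(iii) square-integrable real functions of $A$ and of $B$ have a correlation coefficient of magnitude at most $r$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coupling}]
Let $(\xi_t,\xi'_t)$, $1\le t\le d$, be independent pairs of jointly Gaussian standard real variables with correlation $r$.

First let $d=1$. Set $A=f(\xi)$ and $B=g(\xi')$, where $f$ and $g$ are the non-decreasing quantile maps. If $p$ is the density of $A$ and $\phi$ that of $\xi$, then $p(f(x))f'(x)=\phi(x)$ almost everywhere. Hence $E\log f'(\xi)=h(A)-\frac12\log(2\pi e)$, and likewise for $g$. Let $\Phi_u$ and $\phi_u$ be the standard bivariate Gaussian distribution function and density with correlation $u$. Hoeffding's covariance identity~\cite{lehmann66} and the identity $\partial\Phi_u/\partial u=\phi_u$~\cite{plackett54} give
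\begin{subequations}
\begin{align}
\Cov(A,B)&=\iint(\Phi_r-\Phi_0)(x,y)\,df(x)\,dg(y)\\
&\ge\int_0^r\!\!\iint\phi_u(x,y)f'(x)g'(y)\,dx\,dy\,du\label{eq:1d-a}\\
&\ge\frac{r}{2\pi e}\,e^{h(A)+h(B)},\label{eq:1d-b}
\end{align}
\end{subequations}
where \eqref{eq:1d-a} drops the singular parts of the non-negative measures $df$ and $dg$, and \eqref{eq:1d-b} is Jensen's inequality.

For general $d$, generate $A_1,\dotsc,A_d$ in this order, using $\xi_t$ and the conditional quantile map of $A_t$ given $A_{<t}$. Generate $B_d,\dotsc,B_1$ in the reverse order, using $\xi'_t$ and the conditional quantile map of $B_t$ given $B_{>t}$. The three objects $\xi_{<t}$, $(\xi_t,\xi'_t)$, and $\xi'_{>t}$ are independent. Given $(\xi_{<t},\xi'_{>t})$, the conditional mean of $A_t$ depends only on $\xi_{<t}$, and that of $B_t$ only on $\xi'_{>t}$. So $\Cov(A_t,B_t)$ equals the mean conditional covariance. By \eqref{eq:1d-b} and Jensen's inequality, it is at least
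\begin{equation*}
\frac{r}{2\pi e}\exp\big[h(A_t|A_{<t})+h(B_t|B_{>t})\big].
\end{equation*}
Summing over $t$ and using convexity and the chain rule proves (ii). Part (i) follows by data processing from $(\xi,\xi')$. Part (iii) holds because the vectors $\xi$ and $\xi'$ have maximal correlation $r$~\cite{gebelein41,wits75}.
\end{IEEEproof}

\subsection{A Genie for the Sender's Feedback}
By symmetry, take $k=1$ and $a\triangleq\gamma_{13}\le b\triangleq\gamma_{12}$. Fix a code, and let
\begin{equation*}
\epsilon=\frac1n\Big(\log2+P_\text{e}\sum_{l=1}^3\log\lceil e^{nR_l}\rceil\Big).
\end{equation*}
Let $\Theta$ collect all phases at all times, and let $\Omega=(W_1,W_2,W_3,\Theta)$. Given $\Omega$, the input $X_l[t]$ is a function of $Y_l^{t-1}$.

Nodes 2 and 3 know $\theta_{12}$ and $\theta_{13}$ respectively. After rotating their outputs, and absorbing the rotations into $G_{32}$, $G_{23}$, and the noises, we can write
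\begin{equation}
Y_2=\sqrt b\,X_1+S_3+Z_2,\qquad Y_3=\sqrt a\,X_1+S_2+Z_3,
\end{equation}
where $S_3=G_{32}X_3$ and $S_2=G_{23}X_2$. Define the column vectors $v=(\sqrt b,\sqrt a)$, $Z=(Z_2,Z_3)$, $S=(S_3,S_2)$, and
\begin{equation}
U=(Y_2-S_3,\ Y_3-S_2)=vX_1+Z .
\end{equation}

Split the noise at node 1 as $Z_1=N_2+N_3$, with independent $\CN(0,\frac12)$ parts, and let
\begin{equation}
T_2=G_{21}X_2+N_2,\quad T_3=G_{31}X_3+N_3,\quad T=(T_2,T_3).
\end{equation}
Since $Y_1=T_2+T_3$, the input $X_1[t]$ is a function of $(\Omega,T^{t-1})$. The chain rule then gives
\begin{equation}
h(\bs T,\bs Y_2,\bs Y_3|\Omega)=2n\log\tfrac{\pi e}{2}+2n\log(\pi e).\label{eq:joint}
\end{equation}
Together with the power constraints, this makes all the entropies below finite. Define $\delta\ge0$ by
\begin{align}
2n\delta&=h(\bs T|\Omega)-2n\log\tfrac{\pi e}{2}\nonumber\\
&=\sum_t I(X_2[t],X_3[t];T[t]\,|\,\Omega,T^{t-1}).\label{eq:delta}
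\end{align}

\begin{lemma}\label{lem:leak}
We have $\delta\le\Delta_1+\epsilon$, and also $\delta\le\nu_{12}(\Delta_2+\epsilon)+\nu_{13}(\Delta_3+\epsilon)$.
\end{lemma}

We will use the following consequence of the I-MMSE relation~\cite{gsv05}. Let $X$ be a complex random vector of finite power, let $N\sim\CN(0,I)$ be independent of it, and put $\iota(s)=I(X;\sqrt sX+N)$. Then $\iota$ is concave, $\iota(0)=0$, and $\iota'(s)$ is the minimum mean-square error $\mathsf{mmse}(s)$ in estimating $X$. Hence
\begin{equation}
\mathsf{mmse}(1)\le\iota(1),\qquad \iota(s')\le\tfrac{s'}{s}\,\iota(s)\ \text{ for } s'\ge s>0.\label{eq:immse}
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:leak}]
The current phases are uniform and independent of the current inputs, so the average power of $\bs Y_k$ is at most $1+\gamma_{ik}+\gamma_{jk}$. Fano's inequality gives $n(R_i+R_j-\epsilon)\le h(\bs Y_k|W_k,\Theta)-h(\bs Y_k|\Omega)$. Therefore, for each receiver $k$,
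\begin{equation}
\sum_t\big[h(Y_k[t]\,|\,\Omega,Y_k^{t-1})-\log(\pi e)\big]\le n(\Delta_k+\epsilon).\label{eq:fano}
\end{equation}

The pair $T[t]$ is equivalent to $Y_1[t]=T_2[t]+T_3[t]$ and $T_2[t]-T_3[t]$. These have independent $\CN(0,1)$ noises, so the $t$-th term of \eqref{eq:delta} is at most the sum of the two corresponding mutual informations. The two are equal, because $\theta_{31}[t]$ is uniform and independent of the current inputs, of $T^{t-1}$, and of the rest of $\Omega$, and may thus be shifted by $\pi$. Each equals $h(Y_1[t]|\Omega,T^{t-1})-\log(\pi e)$. As $T^{t-1}$ determines $Y_1^{t-1}$, the first claim follows from \eqref{eq:fano}.

For the second claim, let
\begin{equation*}
J_l=h(\bs T,\bs Y_l|\Omega)-2n\log\tfrac{\pi e}{2}-n\log(\pi e),\quad l\in\{2,3\}.
\end{equation*}
From $I(\bs Y_2;\bs Y_3|\Omega,\bs T)\ge0$ and \eqref{eq:joint}, we get $2n\delta\le J_2+J_3$. The history $H_t=(\Omega,T^{t-1},Y_2^{t-1})$ determines $X_1[t]$ and $X_2[t]$. So
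\begin{subequations}
\begin{align}
J_2&=\sum_t I(X_3[t];T_3[t],Y_2[t]\,|\,H_t)\\
&\le\frac{2\gamma_{31}+\gamma_{32}}{\gamma_{32}}\sum_t I(X_3[t];Y_2[t]\,|\,H_t)\label{eq:j-a}\\
&\le2\nu_{12}\,n(\Delta_2+\epsilon).\label{eq:j-b}
\end{align}
\end{subequations}
Here \eqref{eq:j-a} follows from \eqref{eq:immse}, since the two observations of $X_3[t]$ combine into one with SNR $2\gamma_{31}+\gamma_{32}$. Step \eqref{eq:j-b} follows from \eqref{eq:fano}, since conditioning reduces entropy. In the same way, $J_3\le2\nu_{13}\,n(\Delta_3+\epsilon)$.
\end{IEEEproof}

\subsection{Recoupling the Two Receivers}
Part (c) needs a second genie. Split $Z_2=N'_3+Z'_2$ and $Z_3=N'_2+Z'_3$ into independent $\CN(0,\frac12)$ parts, and let $V=(V_2,V_3)$ with $V_l=S_l+N'_l$. In this subsection, $F$ denotes either $(\Omega,\bs T)$ or $(\Omega,\bs T,\bs V)$.

Let $P$ be the law of $(F,\bs Y_2,\bs Y_3)$, and let $p$ be its conditional density given $\Omega$. We regard the inputs, $\bs S$, and $\bs U$ as fixed functions of $(F,\bs Y_2,\bs Y_3)$. Define
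\begin{equation*}
\ip{\bs A}{\bs B}=\tfrac1n\re E\big[(\bs A-E[\bs A|F])^*(\bs B-E[\bs B|F])\big].
\end{equation*}
The same quantity under another law $\tilde P$ is written $\ip{\bs A}{\bs B}_\sim$. For a real positive definite $2\times2$ matrix $\Sigma$, let $M=\Sigma^{-1}$, let $\varphi_\Sigma$ be the density of $\CN(0,\Sigma)$, and let
\begin{equation}
q=p\prod_{t=1}^n\frac{\varphi_\Sigma(U[t])}{\varphi_I(U[t]-vX_1[t])}.\label{eq:q}
\end{equation}

\begin{lemma}\label{lem:recouple}
Let $0<r<1$ and $\alpha,\beta\in\mathbb{R}$. Put $\bs A=\bs Y_2+\alpha\bs S_2$, $\bs B=\bs Y_3+\beta\bs S_3$, and
\begin{equation*}
\tau=\frac1{\pi e}\exp\frac{h(\bs Y_2,\bs Y_3|F)}{2n}.
\end{equation*}
There is a law $\tilde P$ that agrees with $P$ on $(F,\bs Y_2)$ and on $(F,\bs Y_3)$, and that satisfies
\begin{equation}
\ip{\bs A}{\bs B}_\sim\ge r\tau,\qquad|\ip{\bs S_2}{\bs S_3}_\sim|\le\tfrac r2\ip{\bs S}{\bs S},\label{eq:cov}
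\end{equation}
\begin{multline}
R_1-\epsilon\le\log\frac{\det\Sigma}{1-r^2}+\tr\big(M(I+vv^{\mathsf T})\big)-2\\
+\tfrac1n\big(\tilde E[-\log q]-E[-\log q]\big).\label{eq:master}
\end{multline}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:recouple}]
Given $F$, the map $\bs Y_2\mapsto\bs A$ shifts each symbol by a function of the earlier ones. It is therefore a bijection that preserves Lebesgue measure, and so is $\bs Y_3\mapsto\bs B$. It follows that
\begin{equation*}
h(\bs A|F)+h(\bs B|F)=h(\bs Y_2|F)+h(\bs Y_3|F)\ge h(\bs Y_2,\bs Y_3|F).
\end{equation*}
Keep the law of $F$, and apply Lemma~\ref{lem:coupling} with $d=2n$ to the conditional laws of $\bs A$ and $\bs B$. The quantile construction is measurable in $F$, and inverting the two bijections defines $\tilde P$. Parts (ii) and (iii), with Jensen's inequality over $F$, give \eqref{eq:cov}. Part (i) gives $\tilde I(\bs Y_2;\bs Y_3|F)\le-n\log(1-r^2)$, and hence
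\begin{equation}
\tilde h(\bs Y_2,\bs Y_3|F)\ge h(\bs Y_2,\bs Y_3|F)+n\log(1-r^2).\label{eq:htilde}
\end{equation}

The function $q$ is the conditional density, given $\Omega$, of the following law $Q$. Run the same code, but draw each $U[t]$ from $\CN(0,\Sigma)$ independently of $\Omega$ and of the past. Set $Z[t]=U[t]-vX_1[t]$, and draw the other noises from their original conditional law given $Z[t]$. Under $Q$, the pair $(\bs Y_2,\bs Y_3)$ is computed recursively from $(\bs U,W_2,W_3,\Theta)$, which is independent of $W_1$. So node 2 decodes $W_1$ correctly with probability at most $1/\lceil e^{nR_1}\rceil$. Under $\tilde P$ it does so with probability at least $1-P_\text{e}$, because the law of $(\Omega,\bs Y_2)$ is unchanged. Data processing for relative entropy gives
\begin{equation*}
n(R_1-\epsilon)\le\KL(\tilde P\|Q).
\end{equation*}
By \eqref{eq:htilde},
\begin{multline*}
\KL(\tilde P\|Q)\le\KL(P\|Q)-n\log(1-r^2)\\+\tilde E[-\log q]-E[-\log q].
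\end{multline*}
Finally, $X_1[t]$ and $Z[t]$ are independent under $P$. So \eqref{eq:q} and the power constraint give
\begin{equation*}
\KL(P\|Q)\le n\big[\log\det\Sigma+\tr\big(M(I+vv^{\mathsf T})\big)-2\big].
\end{equation*}
The last three inequalities prove \eqref{eq:master}.
\end{IEEEproof}

Call a random variable {\em separable} if it is the sum of an integrable function of $(F,\bs Y_2)$ and an integrable function of $(F,\bs Y_3)$. Separable terms of $-\log q$ cancel in \eqref{eq:master}. If $\bs A'$ and $\bs B'$ are square-integrable functions of $(F,\bs Y_2)$ and $(F,\bs Y_3)$ respectively, their conditional means given $F$ are the same under both laws. A term $\re\bs A'^*\bs B'$ of $-\log q$ thus contributes $\ip{\bs A'}{\bs B'}_\sim-\ip{\bs A'}{\bs B'}$ to \eqref{eq:master}.

\subsection{Evaluating the Bound}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}(a) and (b)]
Take $F=(\Omega,\bs T)$. By \eqref{eq:joint} and \eqref{eq:delta}, $\tau=e^{-\delta}$. Fix $0<r<1$, put $\sigma=\sqrt{ab}+r$, and let
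\begin{equation*}
\Sigma=\begin{pmatrix}1+b&\sigma\\\sigma&1+a\end{pmatrix},\qquad
M=\begin{pmatrix}m_2&-m\\-m&m_3\end{pmatrix}.
\end{equation*}
Since $\Sigma=vv^{\mathsf T}+\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$, the eigenvalues of $M$ are at most $\lambda\triangleq1/(1-r)$. Also,
\begin{equation}
m=\frac{\sigma}{\det\Sigma}>0,\qquad\tr\big(M(I+vv^{\mathsf T})\big)=2+2mr.\label{eq:trace}
\end{equation}

The density $p$ is the product over $t$ of the Gaussian densities of $T_2-G_{21}X_2$, $T_3-G_{31}X_3$, and $U-vX_1$. So $-\log q$ equals $\sum_tU[t]^*MU[t]$ up to separable terms. Expanding this form shows that the last term of \eqref{eq:master} is $2(K-\tilde K)$, where
\begin{multline*}
K=m\ip{\bs Y_2}{\bs Y_3}+m_2\ip{\bs Y_2}{\bs S_3}\\+m_3\ip{\bs S_2}{\bs Y_3}+m\ip{\bs S_2}{\bs S_3},
\end{multline*}
and $\tilde K$ is the same expression under $\tilde P$.

We first bound two energies under $P$. Let $\hat{\bs Z}=E[\bs Z|F]$. Since $(\Omega,\bs Z,T^{t-1})$ determines all inputs at time $t$, we have $I(\bs Z;F)=I(\bs Z;\bs T|\Omega)=2n\delta$. The relative entropy of any law with respect to $\CN(0,I)$ is at least the squared norm of its mean. Hence
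\begin{equation}
E\|\hat{\bs Z}\|^2\le2n\delta.\label{eq:zhat}
\end{equation}
Next let $S^\circ[t]=S[t]-E[S[t]\,|\,\Omega,T^t]$, and let $e_l=\sum_tE\big|X_l[t]-E[X_l[t]\,|\,\Omega,T^t]\big|^2$. Applying the first inequality in \eqref{eq:immse} to each term of \eqref{eq:delta} gives $2\gamma_{21}e_2+2\gamma_{31}e_3\le2n\delta$. As $\bs S-\bs S^\circ$ is a function of $F$,
\begin{equation}
n\ip{\bs S}{\bs S}\le E\|\bs S^\circ\|^2=\gamma_{23}e_2+\gamma_{32}e_3\le n\eta_1\delta.\label{eq:serr}
\end{equation}

We now bound $K$ from above. Up to functions of $F$, we have $Y_2=Z_2+S_3$ and $Y_3=Z_3+S_2$. Substituting,
\begin{equation*}
K=m\ip{\bs Z_2}{\bs Z_3}+\ip{\bs Z}{M_+\bs S}+\ip{\bs S}{M_+\bs S},
\end{equation*}
where $M_+=\left(\begin{smallmatrix}m_2&m\\m&m_3\end{smallmatrix}\right)$ acts on each symbol and has the same eigenvalues as $M$. The noises $\bs Z_2$ and $\bs Z_3$ are independent, and $Z[t]$ is independent of $S^\circ[t]$. With \eqref{eq:zhat} and \eqref{eq:serr}, this gives
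\begin{align*}
\ip{\bs Z_2}{\bs Z_3}&=-\tfrac1n\re E[\hat{\bs Z}_2^*\hat{\bs Z}_3]\le\delta,\\
\ip{\bs Z}{M_+\bs S}&=-\tfrac1n\re E[\hat{\bs Z}^*M_+\bs S^\circ]\le\lambda\sqrt{2\eta_1}\,\delta,\\
\ip{\bs S}{M_+\bs S}&\le\lambda\eta_1\delta.
\end{align*}
Therefore
\begin{equation}
K\le\big(m+\lambda\sqrt{2\eta_1}+\lambda\eta_1\big)\delta.\label{eq:K}
\end{equation}

To bound $\tilde K$ from below, choose $\alpha=m_3/m$ and $\beta=m_2/m$ in Lemma~\ref{lem:recouple}. Since $(m_2m_3-m^2)/m=1/\sigma$,
\begin{align}
\tilde K&=m\ip{\bs A}{\bs B}_\sim-\tfrac1\sigma\ip{\bs S_2}{\bs S_3}_\sim\nonumber\\
&\ge mr(1-\delta)-\tfrac12\eta_1\delta,\label{eq:Ktilde}
\end{align}
where we used \eqref{eq:cov}, \eqref{eq:serr}, $e^{-\delta}\ge1-\delta$, and $r\le\sigma$.

Substitute \eqref{eq:trace}, \eqref{eq:K}, and \eqref{eq:Ktilde} into \eqref{eq:master}. The terms $2mr$ cancel. Using $2\sqrt2\le3$ and $\lambda\ge1$, applying Lemma~\ref{lem:leak}, and letting $\epsilon\to0$, we obtain
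\begin{equation}
R_1\le\log\frac{\det\Sigma}{1-r^2}+\Big[2m(1+r)+\frac{3\sqrt{\eta_1}+3\eta_1}{1-r}\Big]\delta_1.\label{eq:general}
\end{equation}
Both sides are continuous in the rates, so \eqref{eq:general} holds on all of $\mathcal{C}$, for every $r\in(0,1)$.

If $a<b$, take $r=\rho_1=\sqrt{a/b}$. Then $\sigma=r(1+b)$, $\det\Sigma=(1+b)(1-r^2)$, and $m=r/(1-r^2)$. So \eqref{eq:general} becomes (a), which implies (b). If $a=b$ and $\delta_1=0$, then \eqref{eq:general} reads $R_1\le\log\frac{1+r+2b}{1+r}$, and (b) follows on letting $r\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}(c)]
Take $F=(\Omega,\bs T,\bs V)$. Now $p$ is the product over $t$ of the $\CN(0,\frac12)$ densities of
\begin{align*}
&T_2-G_{21}X_2,\quad V_2-S_2,\quad Y_2-\sqrt b\,X_1-V_3,\\
&T_3-G_{31}X_3,\quad V_3-S_3,\quad Y_3-\sqrt a\,X_1-V_2 .
\end{align*}
The first row depends only on $(F,\bs Y_2)$, and the second only on $(F,\bs Y_3)$. So $\log p$ is separable, and $\bs Y_2$ and $\bs Y_3$ are independent given $F$ under $P$. We have $h(\bs T,\bs V,\bs Y_2,\bs Y_3|\Omega)=6n\log\frac{\pi e}2$, while the power constraints give $h(\bs T,\bs V|\Omega)\le4n\log\frac{\pi e}2+n\log\Pi_1$. Hence $\tau\ge1/(2\sqrt{\Pi_1})$.

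Choose $\Sigma=I+vv^{\mathsf T}$, $\alpha=-\sqrt{a/b}$, and $\beta=-\sqrt{b/a}$. Up to separable terms, $-\log q$ equals
\begin{equation*}
\sum_tU[t]^*(M-I)U[t]=-\frac{\|\sqrt b\,\bs A+\sqrt a\,\bs B\|^2}{1+a+b}.
\end{equation*}
Conditional independence gives $\ip{\bs A}{\bs B}=0$. So Lemma~\ref{lem:recouple} yields
\begin{equation*}
R_1-\epsilon\le B_1-\log(1-r^2)-\kappa r,\quad\kappa\triangleq\frac{\sqrt{ab}}{(1+a+b)\sqrt{\Pi_1}}.
\end{equation*}
Take $r=\kappa/2\le1/4$. Then $-\log(1-r^2)\le\frac{16}{15}r^2$, so the right-hand side is at most $B_1-\kappa^2/5$. Letting $\epsilon\to0$ proves (c).
\end{IEEEproof}

\section{Capacity Inner Bound}
The next lemma is the phase-fading case of Xie's region~\cite[Thm.~4.1]{xie07}, \cite[Thm.~3.1]{xie09}. We include a short proof for completeness.

\begin{lemma}\label{lem:df}
$\Rdf\subseteq\mathcal{C}$, where $\Rdf$ is the set of non-negative triplets with $R_k\le D_k$ and $\Delta_k\ge0$ for all $k$.
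\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:df}]
We may assume that all six inequalities are strict. Let $L_{ik}=\log(1+\gamma_{ik})$. Call the link $i\to k$ {\em good} if $R_i<L_{ik}$, and {\em bad} otherwise. If $i\to k$ is bad, then $i\to j$ is good, because $R_i<D_i$. The link $j\to k$ is then also good, because
\begin{equation}
R_j<C_k-R_i\le C_k-L_{ik}\le L_{jk}.\label{eq:good}
\end{equation}

Transmit over many blocks, with independent Gaussian codebooks for all nodes and blocks. In block $\ell$, the codeword of node $j$ is indexed by its new message $W_j^{(\ell)}$, and also by $W_i^{(\ell-1)}$ for each $i\neq j$ whose link to the third node is bad. We show by induction that after block $\ell$, every node $k$ knows all messages of earlier blocks, and knows $W_j^{(\ell)}$ whenever $j\to k$ is good. This also makes the encoding possible.

If both links into $k$ are good, the only unknown indices in block $\ell$ are the two new messages. Ordinary multiple-access decoding recovers them.

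If $i\to k$ is bad, node $k$ decodes $(W_i^{(\ell-1)},W_j^{(\ell)})$ with two typicality tests. In block $\ell-1$, it knows the codeword of node $j$ and tests that of node $i$, with mutual information $L_{ik}$. In block $\ell$, it tests the codeword of node $j$ and treats that of node $i$ as noise, with mutual information $C_k-L_{ik}$. A wrong $W_i^{(\ell-1)}$ changes both tested codewords, so these errors have vanishing probability when $R_i+R_j<C_k$. Errors in $W_j^{(\ell)}$ alone have vanishing probability by \eqref{eq:good}.

One final block carries no new messages, at a negligible cost in rate.
\end{IEEEproof}

\section{Capacity Results on the Cut-Set Bound}
A point of $\Rcut$ is {\em maximal} if none of its coordinates can be increased without leaving $\Rcut$.

\begin{theorem}\label{thm:maximal}
A maximal point of $\Rcut$ lies in $\mathcal{C}$ if and only if it lies in $\Rdf$. In particular, for positive weights, the weighted sum capacity equals its cut-set bound if and only if a point of $\Rdf$ attains that bound.
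\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:maximal}]
Sufficiency is Lemma~\ref{lem:df}. Conversely, let a maximal point lie in $\mathcal{C}$. By Theorem~\ref{thm:outer}(c), no constraint $R_k\le B_k$ is tight. Each rate must therefore appear in a tight multiple-access constraint. One such constraint involves only two rates, so at least two slacks vanish. For every $k$, we then have $\Delta_k=0$ or $\Delta_i=\Delta_j=0$, and Theorem~\ref{thm:outer}(b) gives $R_k\le D_k$.

The second statement follows because $\mathcal{C}$ is compact, and every maximizer of a positively weighted sum over $\Rcut$ is maximal.
\end{IEEEproof}

Call node $k$ {\em weak} if $D_k<\min\{C_i,C_j\}$. Equivalently, node $k$ is weak if
\begin{equation}
\gamma_{ki}<\gamma_{kj}+\gamma_{ij}\quad\text{and}\quad\gamma_{kj}<\gamma_{ki}+\gamma_{ji}.
\end{equation}

\begin{theorem}\label{thm:region}
$\mathcal{C}=\Rcut$ if and only if no node is weak.
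\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:region}]
If no node is weak, the multiple-access constraints imply $R_k\le D_k$ for all $k$, and so $\Rcut=\Rdf$. If node $k$ is weak, then $D_k<\min\{B_k,C_i,C_j\}$, so $\Rcut$ contains a point with $R_k>D_k$. A maximal point that dominates it lies outside $\Rdf$, and hence outside $\mathcal{C}$ by Theorem~\ref{thm:maximal}.
\end{IEEEproof}

\begin{remark}
Consider the sender-symmetrical channels of~\cite{ong12}, where $\gamma_{ik}=\gamma_{jk}=\gamma_k$, and order the nodes so that $\gamma_1\le\gamma_2\le\gamma_3$. Theorem~\ref{thm:region} says that $\mathcal{C}=\Rcut$ exactly when $\gamma_2\ge2\gamma_1$ and $\gamma_3\ge2\gamma_2$.
\end{remark}

\section{Capacity Results Below the Cut-Set Bound}
We now find supporting planes of $\mathcal{C}$ that cut through $\Rcut$. The next theorem applies to all channels with $\mathcal{C}\ne\Rcut$, apart from a set of SNRs of measure zero.

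\begin{theorem}\label{thm:weighted}
Let node $k$ be weak, let $\gamma_{ki}\ne\gamma_{kj}$, and let $\mu\ge\mu_k$.

(a) If $C_i+C_j-C_k>2D_k$, then
\begin{equation}
\max_{\mathcal{C}}\,\big[R_k+\mu(R_i+R_j)\big]=D_k+\mu C_k .
\end{equation}

(b) If $C_i+C_j-C_k\le2D_k$, then
\begin{multline}
\max_{\mathcal{C}}\,\big[R_k+\mu\nu_{ki}(R_j+R_k)+\mu\nu_{kj}(R_i+R_k)\big]\\=D_k+\mu\nu_{ki}C_i+\mu\nu_{kj}C_j .
\end{multline}
In both cases the maximum over $\Rcut$ is strictly larger.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weighted}]
The upper bounds follow from Theorem~\ref{thm:outer}(a), as the slacks are non-negative on $\mathcal{C}$.

For small $x\ge0$, set $R_k=D_k+x$. Since node $k$ is weak, $C_j-R_k$ and $C_i-R_k$ are positive. In case (a), their sum exceeds $C_k$, so we can choose non-negative $R_i\le C_j-R_k$ and $R_j\le C_i-R_k$ with $R_i+R_j=C_k$. In case (b), set $R_i=C_j-R_k$ and $R_j=C_i-R_k$, so that $R_i+R_j\le C_k$. In both cases,
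\begin{equation*}
R_i\le C_j-D_k\le\log(1+\gamma_{ij})\le D_i,
\end{equation*}
and similarly $R_j\le D_j$. The triplet thus lies in $\Rdf$ for $x=0$, and in $\Rcut$ for small $x>0$. Its weighted sum is the claimed maximum plus $x$.
\end{IEEEproof}

\begin{theorem}\label{thm:sum}
Suppose that, for some $k$,
\begin{equation}
\rho_k+\sqrt{\eta_k}+\eta_k\le\tfrac13\quad\text{and}\quad C_i+C_j-C_k>2D_k.\label{eq:sumcond}
\end{equation}
Then the sum capacity is
\begin{equation}
\log(1+\max\{\gamma_{ki},\gamma_{kj}\})+\log(1+\gamma_{ik}+\gamma_{jk}),
\end{equation}
and it is strictly smaller than the cut-set bound on the sum rate.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sum}]
The first condition gives $\gamma_{ki}\ne\gamma_{kj}$, $\mu_k\le1$, and $\eta_k<1$. Hence $C_i-D_k\le\log(1+\gamma_{ji})<C_k$. The second condition then gives $C_j>D_k$, and by symmetry $C_i>D_k$. So node $k$ is weak, and Theorem~\ref{thm:weighted}(a) applies with $\mu=1$.
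\end{IEEEproof}

For example, let $\gamma_{12}=1$, $\gamma_{13}=0.01$, $\gamma_{23}=\gamma_{32}=250$, and $\gamma_{21}=\gamma_{31}=7500$. Both conditions in \eqref{eq:sumcond} hold strictly for $k=1$, and hence they hold on an open set of channels. The sum capacity here is $C_1+\log2$, while the cut-set bound is $C_1+\log2.01$.

\section{Reciprocal and Nearly Reciprocal Channels}
\subsection{The Reciprocal Case}
Let $\gamma_{ij}=\gamma_{ji}$ for all pairs, and label the nodes as in~\cite{ong12}, so that $\gamma_{23}\le\gamma_{12}\le\gamma_{13}$. At equal rates, the cut-set bound is always tight~\cite[Thm.~3]{ong12}. For unequal rates, we have the following:

\begin{theorem}\label{thm:reciprocal}
No reciprocal channel has $\mathcal{C}=\Rcut$. With the above labeling, the sum capacity equals its cut-set bound if and only if
\begin{multline}
(1+\gamma_{12}+\gamma_{13})(1+\gamma_{13}+\gamma_{23})\\\le(1+\gamma_{12}+\gamma_{23})(1+\gamma_{12})^2,\label{eq:recip}
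\end{multline}
in which case it is $\frac12(C_1+C_2+C_3)$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reciprocal}]
Both $C_1$ and $C_3$ exceed $D_2=\log(1+\gamma_{12})$. So node 2 is weak, and Theorem~\ref{thm:region} gives the first claim.

Let $R_k^\star=\frac12(C_i+C_j-C_k)$. By reciprocity, these rates are non-negative. They make all three slacks zero, and their sum $\frac12(C_1+C_2+C_3)$ bounds the sum rate on $\Rcut$. Since $C_2\le C_3\le C_1$,
\begin{equation*}
R_1^\star\le R_3^\star\le\tfrac12C_1\le\log(1+\gamma_{13})=D_1=D_3 .
\end{equation*}
Condition \eqref{eq:recip} says that $R_2^\star\le D_2$. If it holds, the triplet lies in $\Rdf$.

If \eqref{eq:recip} fails, use the triplets constructed for case (a) in the proof of Theorem~\ref{thm:weighted}, with $k=2$. That construction does not need $\gamma_{21}\ne\gamma_{23}$. It gives a point of $\Rcut$ with sum rate above $D_2+C_2$, whereas the sum rate on $\Rdf$ is at most $D_2+C_2$. Theorem~\ref{thm:maximal} completes the proof.
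\end{IEEEproof}

The example in~\cite{ong12} has $\gamma_{23}=1$, $\gamma_{12}=6$, and $\gamma_{13}=8$. It satisfies \eqref{eq:recip}, so its sum capacity is $\frac12\log1200$. If $\gamma_{13}$ is raised beyond $(\sqrt{1593}-9)/2\approx15.46$, the sum capacity is strictly below its cut-set bound.

\subsection{Equal Rates Without Reciprocity}
The equal-rate capacity is the largest $R$ with $(R,R,R)\in\mathcal{C}$.

\begin{theorem}\label{thm:equal}
Suppose that $C_{\min}\triangleq\min_kC_k$ is attained by at least two receivers. Then the equal-rate capacity equals its cut-set bound if and only if $\frac12C_{\min}\le\min_kD_k$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:equal}]
The cut-set bound is $R=\min\{\frac12C_{\min},B_1,B_2,B_3\}$. If the condition holds, then $(R,R,R)\in\Rdf$. Conversely, if $(R,R,R)\in\mathcal{C}$, then $R=\frac12C_{\min}$ by Theorem~\ref{thm:outer}(c). Two slacks then vanish, so Theorem~\ref{thm:outer}(b) gives $R\le D_k$ for all $k$.
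\end{IEEEproof}

For example, let $\gamma_{12}=\gamma_{13}=s$, and let the other four SNRs equal $u\ge s$. This models three equidistant nodes, one of which has less power. By Theorem~\ref{thm:equal}, the equal-rate cut-set bound is tight if and only if $u\le s+s^2$. Taking $u=(1+x)s$ with $s<x$ shows that the tightness proved in~\cite[Thm.~3]{ong12} can fail when opposite SNRs differ by a factor of at most $1+x$, for any $x>0$.

\section{Concluding Remarks}
We have determined which maximal points of the cut-set region lie in the capacity region of the fully connected phase-fading three-way channel. Two nodes can decode beyond the sender's better link only by exchanging information about their noises. The sender overhears this exchange, and it takes up part of the sender's own receiving capacity. Theorem~\ref{thm:outer}(a) bounds the gain by a constant times this loss. When the constant is at most one and the other cuts leave enough room, decode-forward attains the sum capacity.

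The whole capacity region remains unknown when some node is weak. We do not claim that $R_k\le D_k$ when $\delta_k>0$, since compress-forward~\cite{ceg79} can let a receiver decode above $D_k$. The constant $\mu_k$ has not been optimized, and the conditions of Theorem~\ref{thm:sum} exclude reciprocal channels. In particular, when \eqref{eq:recip} fails, we have shown that the reciprocal sum capacity is below the cut-set bound, but we have not found its value.

\end{document}
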